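# Simultaneous Arrival of UAVs over Time-Varying Digraphs with Delay: The Exact Connectivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when $n$ UAVs can be guaranteed to arrive at exactly the same time over a directed network that is connected only in an integral sense. Arrival refers to the desired positions, and a fleet that starts coordinated must keep its schedule. Suppose that every window of length $T$ contains a directed spanning tree whose links are each up for a time of at least $\delta$, and that messages are delayed by $\tau>0$. We prove that a distributed controller exists for sufficiently long missions if and only if
$$n\delta\ge(n-1)(T+\tau).$$
Our controller knows these parameters, uses a common clock, tells senders apart, and transmits a single number. Below the threshold, no amount of memory or bandwidth suffices. If at most $f$ UAVs fail to be roots in each window, the exact threshold is $(f+1)\delta\ge f(T+\tau)$, attained with identifiers and longer messages. With no delay and one guaranteed root, the critical outage fraction $1-\delta/T$ lies between $1/n$ and $1/\lfloor n/2\rfloor$.

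## I. INTRODUCTION

Many multi-UAV missions succeed only if the vehicles reach their destinations together. Coordinated path following addresses this requirement by giving each UAV a virtual time that measures its progress. The virtual times are then aligned over a communication network.

The connectivity demanded of this network has been weakened in steps. The controllers in [1], [2] use bidirectional graphs connected in an integral sense. Kang, Kaminer, Cichella, and Hovakimyan [3] asked whether simultaneous arrival can still be guaranteed when the links are directed. They assumed a $\delta$-spanning tree in every window of length $T$, proved exponential convergence of the coordination error to a neighborhood of zero, and left delays to future work. Exponential convergence allows a mismatch at the end of a finite mission. It therefore leaves open whether any controller can guarantee exact simultaneity, and how the answer depends on the Quality of Service (QoS) parameters $T$ and $\delta$.

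Related questions have been studied in distributed computing, where communication proceeds in rounds. If the digraph of every round has a root, approximate agreement is possible [4], and so is eventual agreement without a deadline [5]. Exact agreement with termination is impossible, even when only one sender per round loses messages [6]. It becomes possible if the set of roots stays unchanged for sufficiently many rounds [7], [8]. Integral connectivity does not provide this property, because links outside the spanning tree can change the set of roots in every round. A topological solvability criterion for general classes of networks is given in [9], but we know of no earlier result that locates the threshold for integral connectivity.

This paper makes three contributions.

1. For every positive delay, we find the necessary and sufficient QoS for exact simultaneous arrival in sufficiently long missions under the connectivity assumption of [3]. A protocol with scalar messages attains it.
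2. We find the exact threshold for every bound $f$ on the number of non-roots. It does not depend on the fleet size. When it holds strictly, a common clock is unnecessary.
3. For zero delay, the setting of [3], we determine the tolerable outage fraction to within a factor of about two. The impossibility result allows instantaneous relaying.

The necessity proof for positive delay is a timed version of the classical arguments in [6], [10], and it uses only star-shaped trees. The main new fact is that unknown multi-hop trees need no better QoS than stars. Several ingredients of our protocols have precedents: alternating minima and maxima [11], ignoring a sender after a missed message [12], counting the nodes heard from [13], and recognizing roots by their sets of ancestors [14]. We combine them in stages that each fit into one window and pass partial progress to the next window, whose tree may be unrelated.

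Section II fixes notation, and Section III states the problem. Section IV presents the controller and proves the results. Section V gives numerical examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Graph Theory

We consider digraphs on $n\ge2$ nodes and write $j\to i$ for an edge that carries information from $j$ to $i$. A *root* is a node from which every node can be reached.

A time-varying digraph $\mathcal D(t)$, $t\ge0$, is piecewise constant and right-continuous, with finitely many switches in each bounded interval. Let $\mathcal N_i(t)$ be the set of $j$ such that $j\to i$ is present at time $t$.

Fix $T>0$ and $\delta\in(0,T]$. A *window* is an interval $[t,t+T]$ with $t\ge0$. Its *$\delta$-digraph* consists of the edges present in it for a total time of at least $\delta$. Equivalently, these edges are absent for a total time of at most
$$g\triangleq T-\delta .$$

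## III. TIME-COORDINATED PATH-FOLLOWING FRAMEWORK

### A. Path Following of a Single UAV

As in [2], [3], UAV $i$ has a desired trajectory $p_{d,i}:[0,t_f]\to\mathbb R^3$. A path-following controller steers it toward $p_{d,i}(\gamma_i(t))$, where the virtual time $\gamma_i:[0,\infty)\to[0,t_f]$ is continuous and nondecreasing. We take the desired pace to be $\dot\gamma_i=1$.

The *arrival time* of UAV $i$ is the first time at which $\gamma_i=t_f$. At that time, its distance from its destination is the norm of its path-following error. Our results concern the virtual times.

### B. Simultaneous Arrival of Multiple UAVs

The initial state $x_i\triangleq\gamma_i(0)\in[0,\Delta]$, where $0<\Delta<t_f$, is known only to UAV $i$. The UAVs know all constant parameters and, except in Corollary 1, share the clock $t$.

**Assumption 1.** A message sent by UAV $j$ at time $s$ reaches UAV $i$ at time $s+\tau$ if $j\in\mathcal N_i(s)$, and is lost otherwise. Here $\tau\ge0$.

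**Assumption 2.** A UAV learns about the network and the other UAVs only through the messages it receives. It can tell their senders apart.

**Assumption 3.** For a given $f\in\{0,\dots,n-1\}$, the $\delta$-digraph of every window has at least $\rho\triangleq n-f$ roots.

*Remark 1.* The case $f=n-1$ is the connectivity assumption of [3], with $T$ independent of $t$ as in the analysis there. If that assumption holds and the links are bidirectional, then one can take $f=0$. The roots may differ from window to window.

A *scenario* is a pair $(x,\mathcal D)$ with $x\in[0,\Delta]^n$. It is *admissible* if $\mathcal D$ satisfies Assumption 3. A controller assigns virtual times $\gamma_1,\dots,\gamma_n$ to every admissible scenario.

To cover all controllers, we express Assumptions 1 and 2 as a restriction on information. Numbers $t_1,\dots,t_n\ge0$ form a *front* for $(x,\mathcal D)$ and $(x',\mathcal D')$ if every $i$ with $t_i>0$ satisfies $x_i=x_i'$ and, whenever $0\le s<t_i-\tau$,
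$$\mathcal N_i(s)=\mathcal N_i'(s),\qquad s<t_j\quad\text{for all }j\in\mathcal N_i(s). \tag{1}$$
Thus no difference between the scenarios can reach UAV $i$ before $t_i$.

A controller is *distributed* if, for every such front, each $\gamma_i$ is the same on $[0,t_i)$ in both scenarios. For $\tau>0$, every deterministic message-passing controller has this property, by induction over intervals of length $\tau$. Memory, computation, and message length are unrestricted.

*SA Problem (Simultaneous-Arrival Problem):* Find a distributed controller such that, in every admissible scenario,

- (S1) all UAVs have the same finite arrival time;
- (S2) if $x_1=\dots=x_n$, this time is $t_f-x_1$.

Requirement (S2) says that a coordinated fleet keeps its schedule. It excludes controllers that ignore the state of the fleet and aim at a preset time.

## IV. DISTRIBUTED SIMULTANEOUS-ARRIVAL CONTROLLER: MAIN RESULT

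### A. The Controller

In Subsections A and B, let $\tau>0$ and assume
$$(f+1)\delta\ge f(T+\tau). \tag{2}$$
Define
$$h\triangleq g+\tau,\qquad w\triangleq\left\lfloor\frac{T+\tau}{h}\right\rfloor .$$
Condition (2) is equivalent to $T\ge(f+1)g+f\tau$, and hence to $w\ge f+1$. Set
$$m\triangleq\left\lceil\frac{f}{w-f}\right\rceil,\qquad N\triangleq n-1+fm. \tag{3}$$

During $[0,Nh]$, the UAVs agree on a value $y\in\{x_1,\dots,x_n\}$ by one of the protocols below. Until arrival, they use
$$\gamma_i(t)=t+x_i+(y-x_i)\,\phi\!\left(\frac{t-Nh}{\theta}\right). \tag{4}$$
Here $\theta>0$ is a design parameter. The function $\phi(s)$ equals $3s^2-2s^3$ on $[0,1]$, is zero for $s<0$, and is one for $s>1$.

**Rounds.** In round $\ell\ge1$, each UAV repeats one message throughout
$$J_\ell\triangleq[(\ell-1)h,\ (\ell-1)h+g].$$
At time $\ell h$ it processes what it has received. The digraph of round $\ell$ consists of the edges present at some instant of $J_\ell$.

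**Stages.** Let
$$k_1=n-1,\qquad k_{j+1}=\max\{k_j-(w-f),\ \rho-1\},$$
so that $k_{m+1}=\rho-1$. Stage $j\in\{1,\dots,m\}$ consists of $u_j\triangleq k_j-\rho+1$ *gathering* rounds followed by $n-1-k_{j+1}$ *spreading* rounds. Its length is
$$f+k_j-k_{j+1}\le w. \tag{5}$$
The stages take $fm+f=N-(\rho-1)$ rounds in total.

**Acceptance rule.** In a gathering round, a UAV accepts a message only if it has heard its sender in every round of the current stage so far. In all other rounds it accepts every message.

**Protocol 1 (for $f=n-1$).** UAV $i$ stores and transmits one number $y_i$, initially $x_i$. In odd stages, it replaces $y_i$ by

- the minimum of $y_i$ and the accepted values, in each gathering round;
- the maximum of $y_i$ and the accepted values, in each spreading round.

In even stages, minimum and maximum are interchanged.

**Lemma 1.** *For every $t\ge0$, there is a digraph $\mathcal G$ with at least $\rho$ roots, each of whose edges is present at some instant of every interval $[s,s+g]\subseteq[t,t+T]$. In particular, the digraphs of any $w$ consecutive rounds share a subgraph with at least $\rho$ roots.*

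*Proof.* There are finitely many digraphs. Hence one digraph $\mathcal G$ is the $\delta$-digraph of $[t+\epsilon,t+\epsilon+T]$ along a sequence $\epsilon\downarrow0$. It has at least $\rho$ roots.

Suppose an edge of $\mathcal G$ is absent throughout $[s,s+g]\subseteq[t,t+T]$. By right-continuity, it is absent on $[s,s+g+\eta]$ for some $\eta\in(0,\delta]$. Take $\epsilon$ in the sequence sufficiently small.

If $s>t$, the shifted window contains the outage $[s,s+g+\epsilon]$. If $s=t$, it contains the outage $[s+\epsilon,s+g+\eta]$. Both are longer than $g$, which is a contradiction.

Finally, $w$ consecutive intervals $J_\ell$ span a time $wh-\tau\le T$. ∎

Consider a stage with $u$ gathering rounds. By (5) and Lemma 1, its rounds share a subgraph $\mathcal G$ with at least $\rho$ roots.

Let $K_i$ be the set of UAVs whose data can reach UAV $i$ during the gathering rounds. Formally, $K_i$ starts as $\{i\}$, and in each gathering round it absorbs the previous sets of the accepted senders. For a set $S$ of UAVs, write $K_S\triangleq\bigcup_{i\in S}K_i$.

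**Lemma 2.** *After the $u$ gathering rounds, every nonempty set $S$ satisfies $|K_S|\ge|S|+u$, or else $K_r\subseteq K_S$ for every root $r$ of $\mathcal G$.*

*Proof.* For $\ell\le u$, let $E_\ell$ be the set of edges present in each of the first $\ell$ rounds of the stage. These are the edges accepted in its $\ell$th round. For $\ell>u$, let $E_\ell$ be the edge set of $\mathcal G$. Then $E_1\supseteq E_2\supseteq\cdots$.

Call a walk *prompt* if its $\ell$th edge belongs to $E_\ell$ for every $\ell$. Since the sets decrease, deleting an initial segment or a closed subwalk from a prompt walk leaves a prompt walk.

We have $v\in K_i$ if and only if there is a prompt walk of length at most $u$ from $v$ to $i$. Indeed, data can follow such a walk at one edge per round. Conversely, the $\ell$th hop of any delivery occurs in round $\ell$ or later, so its edge lies in $E_\ell$.

Suppose $v\in K_r\setminus K_S$ for some root $r$. Appending a path in $\mathcal G$ to a prompt walk from $v$ to $r$ gives a prompt walk from $v$ to $S$. Take a shortest prompt walk from $v$ to $S$. Its nodes are distinct, only its last node lies in $S$, and its length exceeds $u$.

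Its final segments of lengths $1,\dots,u$ are prompt. Their starting nodes are therefore $u$ distinct elements of $K_S\setminus S$. Since $S\subseteq K_S$, the claim follows. ∎

**Lemma 3.** *Let $f=n-1$. After the $N$ rounds of Protocol 1, all $y_i$ equal the same initial value.*

*Proof.* We prove by induction that, at the start of stage $j$, all but at most $k_j$ UAVs hold the current minimum if $j$ is odd, and the current maximum if $j$ is even. This is true for $k_1=n-1$. By symmetry, it suffices to treat an odd stage. Here $u_j=k_j$.

Let $r$ be a root of the common subgraph $\mathcal G$. After gathering, $y_i$ is the smallest value held in $K_i$ at the start of the stage. Apply Lemma 2 with $S=\{i\}$.

If $|K_i|>k_j$, then $K_i$ contains a holder of the global minimum, so $y_i\le y_r$. Otherwise $K_r\subseteq K_i$, and again $y_i\le y_r$. Thus the root holds the current maximum after gathering.

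During spreading, the set of holders of this maximum contains $r$. Unless it is the whole fleet, an edge of $\mathcal G$ leaves it, so it grows in every round. After $n-1-k_{j+1}$ rounds, at most $k_{j+1}$ UAVs lie outside it.

This completes the induction, and $k_{m+1}=0$ gives agreement. The protocol creates no new values. ∎

### B. Networks with Several Roots

For general $f$, a window may be too short for information to cross the fleet. We therefore maintain a value that any sufficiently large group of UAVs could reconstruct from its members' states. Each stage reduces the required group size.

**Protocol 2 (for any $f$).** All data carry the identifier of their source. The initial state of UAV $i$ is $x_i$. Each stage has two steps.

1. In the gathering rounds, the UAVs forward all start-of-stage states they know. The *report* of UAV $i$ is the resulting collection of states, indexed by $K_i$.
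2. In the spreading rounds, they forward all reports of this stage that they know. The new state of UAV $i$ is the collection of reports it holds, including its own.

We define functions $\Phi_j$ on collections of at least $\rho$ states from the start of stage $j$. The function $\Phi_1$ returns the minimum.

To evaluate $\Phi_{j+1}$, consider all sets $S$ of $\rho$ UAVs whose stage-$j$ reports appear in the given states. At least one such set exists. Choose one that minimizes $|K_S|$, breaking ties by a fixed rule. Then apply $\Phi_j$ to the states indexed by $K_S$. This is possible because the reports contain those states and $|K_S|\ge\rho$.

After stage $m$, the UAVs forward their final states for $\rho-1$ rounds. Each then outputs $\Phi_{m+1}$ of the final states it knows.

**Lemma 4.** *After the $N$ rounds of Protocol 2, all UAVs output the same initial value.*

*Proof.* Every $\Phi_j$ returns an initial value. We show that, in a fixed admissible scenario, $\Phi_j$ has the same value on all collections of more than $k_j$ states. For $j=1$, there is only one such collection.

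Assume the claim for $j$. Fix a set $R$ of $\rho$ roots of the common subgraph of stage $j$. The report of each member of $R$ gains a holder in every spreading round until everyone has it. It therefore ends with at least $n-k_{j+1}$ holders. Hence any collection of more than $k_{j+1}$ new states contains all reports from $R$.

Let $S$ be the set chosen by $\Phi_{j+1}$ on such a collection. Since $\rho+u_j=k_j+1$, Lemma 2 gives
$$|K_S|>k_j\quad\text{or}\quad K_R\subseteq K_S. \tag{6}$$

If $|K_R|>k_j$, then (6) gives $|K_S|>k_j$. By the induction hypothesis, the returned value does not depend on $S$.

If $|K_R|\le k_j$, then minimality gives $|K_S|\le|K_R|\le k_j$. Now (6) forces $K_S=K_R$, so again the returned value does not depend on $S$. This proves the claim for $j+1$.

Since $k_{m+1}=\rho-1$, it remains to show that each UAV $i$ learns at least $\rho$ final states. Let $B_\ell$ be the set of UAVs whose knowledge, $\ell$ rounds before the end, reaches $i$. Thus $B_0=\{i\}$. If $|B_\ell|<\rho$, some root of the preceding round's digraph lies outside $B_\ell$. An edge then enters $B_\ell$, so $|B_{\ell+1}|>|B_\ell|$. Therefore $|B_{\rho-1}|\ge\rho$. ∎

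### C. Scenarios That No Controller Can Separate

We now allow any $\tau\ge0$ and no longer assume (2). Fix a time-varying *base digraph* and a number $\epsilon>0$. The *slots* are the intervals $[\ell\epsilon,(\ell+1)\epsilon)$ with $\ell\ge0$ and $\ell\epsilon+\tau\le t_f$. If there are $\bar\ell$ slots, put
$$H\triangleq\bar\ell\epsilon+\tau>t_f .$$
A *drop* removes one edge of the base digraph during one slot. A set $R$ of drops produces a digraph $\mathcal D_R$.

Call two scenarios *adjacent* if they have a front with $t_i=H$ for some $i$. A *hiding scheme* assigns a finite list of drops $\Lambda(d)$ to each drop $d$, and a finite list $\Lambda(p)$ to each UAV $p$, with the following properties.

- (H1) All drops in $\Lambda(d)$ lie in later slots than $d$. If $R\supseteq\Lambda(d)$, then $(x,\mathcal D_R)$ and $(x,\mathcal D_{R\cup\{d\}})$ are adjacent for every $x$.
- (H2) If $x$ and $x'$ differ only at $p$, then $(x,\mathcal D_{\Lambda(p)})$ and $(x',\mathcal D_{\Lambda(p)})$ are adjacent.

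A list of drops is *legal* if it is empty or is a concatenation of nonempty *blocks* formed as follows. The first block is a prefix of some $\Lambda(p)$. Each later block is a prefix of $\Lambda(d)$, where $d$ is the last drop of the preceding block.

**Lemma 5.** *If there is a hiding scheme in which every legal list produces a digraph satisfying Assumption 3, then the SA Problem has no solution.*

*Proof.* Restoring edges preserves Assumption 3, so every subset of a legal list also gives admissible scenarios. Call two scenarios *linked* if they are joined by a finite sequence of admissible scenarios in which consecutive terms are adjacent.

Fix $x$. We claim that, if $Q$ is a legal list ending in $d$ and $R\subseteq Q$, then $(x,\mathcal D_R)$ and $(x,\mathcal D_{R\cup\{d\}})$ are linked. We use downward induction on the slot of $d$.

Write $\Lambda(d)=(d_1,\dots,d_b)$. This list is empty when $d$ lies in the last slot. For each $a\le b$, the list $(Q,d_1,\dots,d_a)$ is legal and ends in a later slot than $d$. By induction, we can add $d_1,\dots,d_b$ one at a time to $R$, and also to $R\cup\{d\}$, passing through linked scenarios. The two resulting scenarios are adjacent by (H1). This proves the claim.

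Applying the claim to the prefixes of $\Lambda(p)$ links $(x,\mathcal D_\emptyset)$ to $(x,\mathcal D_{\Lambda(p)})$. By (H2), we can then change $x_p$ and return to the base digraph. Doing this for each $p$ links $(0_n,\mathcal D_\emptyset)$ to $(\Delta1_n,\mathcal D_\emptyset)$.

Suppose a controller solves the SA Problem. In adjacent scenarios, some UAV has the same virtual time throughout $[0,t_f]$. By (S1), if the fleet arrives at $t_f$ in one of them, it also does so in the other. By (S2), it arrives at $t_f$ when $x=0_n$. It must therefore arrive at $t_f$ when $x=\Delta1_n$, where (S2) requires $t_f-\Delta$. This is a contradiction. ∎

### D. The Connectivity Threshold

**Theorem 1.** *Let Assumptions 1–3 hold with $\tau>0$.*

*(a) Suppose $(f+1)\delta\ge f(T+\tau)$. For every $\theta\ge3\Delta/2$ and $t_f\ge Nh+\theta+\Delta$, the controller (4) with Protocol 2 solves the SA Problem. If $f=n-1$, Protocol 1 may be used instead. The virtual times coincide from time $Nh+\theta$ onward and satisfy, almost everywhere before arrival,*
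$$|\dot\gamma_i-1|\le\frac{3\Delta}{2\theta},\qquad|\ddot\gamma_i|\le\frac{6\Delta}{\theta^2}. \tag{7}$$

*(b) If $(f+1)\delta<f(T+\tau)$, the SA Problem has no solution for any $t_f>\Delta>0$. Whatever the QoS, it has no solution if $t_f<(f+1)h$.*

*Proof.* (a) By Lemma 3 or Lemma 4, all UAVs know the same $y\in\{x_1,\dots,x_n\}$ at time $Nh$. The bounds $|\phi'|\le3/2$ and $|\phi''|\le6$ give (7) and show that $\gamma_i$ is nondecreasing.

For $t<Nh+\theta$, we have $\gamma_i(t)\le t+\Delta<t_f$. Afterward, $\gamma_i(t)=t+y$ until arrival. All UAVs therefore arrive at $t_f-y$, which gives (S1) and (S2).

(b) Under either hypothesis, we can choose $\epsilon=\tau/q$ with a positive integer $q$ so large that
$$\min\{T,\ t_f-\tau+\epsilon\}\le(f+1)g+f(\tau-\epsilon). \tag{8}$$
Take the complete digraph as the base.

Let $d$ be the drop of $j\to i$ in slot $\ell$. Let $\Lambda(d)$ list the drops of all edges leaving $i$ in slots $\ell+q,\ell+q+1,\dots$, ordered by slot. Set $t_i=(\ell+q)\epsilon$ and $t_v=H$ for $v\ne i$.

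The drop $d$ affects only $\mathcal N_i$, and only from time $t_i-\tau$ on. No edge leaves $i$ during $[t_i,H-\tau)$. Hence (1) holds, which proves (H1).

Likewise, let $\Lambda(p)$ drop all edges leaving $p$ in all slots, ordered by slot. The front with $t_p=0$ and $t_v=H$ for $v\ne p$ proves (H2).

In a legal list, each block drops edges leaving a single UAV, which we call its owner. A block occupies the interval from the start of its first slot to the end of its last. Consecutive blocks are separated by a gap of length $\tau-\epsilon$.

Suppose that $f+1$ UAVs each own a total time greater than $g$ within one window. That window then contains at least $f$ gaps. Its intersection with the union of the slots is therefore longer than $(f+1)g+f(\tau-\epsilon)$. This intersection has length at most $\min\{T,t_f-\tau+\epsilon\}$, contradicting (8).

Thus, in every window, at least $n-f$ UAVs own a time of at most $g$. All their outgoing edges belong to the $\delta$-digraph, so they are roots. Lemma 5 applies. ∎

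*Remark 2.* For $f=n-1$, the threshold is $n\delta\ge(n-1)(T+\tau)$. At equality, agreement takes time $n(n-1)h$. When $w\ge2n-2$, it takes $2(n-1)h$, which is less than twice the lower bound $nh$ on the mission duration.

*Remark 3.* Lemmas 2–4 also give a result for synchronous networks with known size and identifiers. Suppose every $w\ge1$ consecutive digraphs share a subgraph with at least $n-f$ roots. Then exact consensus with termination is solvable if and only if $w\ge f+1$. Necessity follows from [6], since losing messages from one sender per round leaves at least $n-f$ senders unaffected in any $f$ rounds.

The proof of Theorem 1(b) relies on the delay to keep a missed message from being reported at once. For $\tau=0$, we obtain this effect from moving outages.

**Theorem 2.** *Let Assumptions 1–3 hold with $\tau=0$ and $f=n-1$. If $1-\delta/T<1/n$, the SA Problem is solvable for all sufficiently large $t_f$. If $1-\delta/T\ge1/\lfloor n/2\rfloor$, it has no solution for any $t_f>\Delta>0$.*

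*Proof.* In the first case, (2) holds for a small positive delay. The receivers can introduce this delay themselves, and Theorem 1(a) applies.

In the second case, put $\nu=\lfloor n/2\rfloor$, so that $T\le\nu g$, and take $\epsilon=g$. Number the UAVs modulo $n$ and let $e_a$ denote the edge $a-1\to a$. During $[\ell g,(\ell+1)g)$, for every $\ell\ge0$, the base digraph is this directed ring without $e_\ell$ and $e_{\ell+\nu}$. All lists below are ordered by slot.

Let $d$ drop the base edge $e_a$ in slot $\ell$. Let $c$ be the least integer greater than $a$ that is congruent to $\ell$ or $\ell+\nu$. Since $a$ is congruent to neither, $c-a\le n-\nu-1$.

Let $\Lambda(d)$ drop $e_{c+\nu}$ in every slot after slot $\ell+\nu$ in which the base contains it. Define
$$t_i=\begin{cases}\ell g,& a\le i<c,\\ \min\{(\ell+i-c+1)g,\ H\},& c\le i<c+\nu,\\ H,& c+\nu\le i<a+n.\end{cases}$$
The last range is nonempty. The drop $d$ changes only $\mathcal N_a$, and only from time $t_a$ on. To verify (1), it remains to check that $e_i$ is absent on $[t_{i-1},t_i)$ whenever this interval is nonempty.

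For $c\le i<c+\nu$, the interval is slot $\ell+i-c$, in which the base lacks $e_i$. For $i=c+\nu$, the base lacks $e_i$ in slot $\ell+\nu$, and $\Lambda(d)$ keeps it absent until $H$. All other intervals are empty. This proves (H1).

For a UAV $p$, let $c$ be the least integer greater than $p$ that is congruent to $0$ or $\nu$. Then $c-p<n$. Let $\Lambda(p)$ drop $e_c$ in every slot in which the base contains it. The front with $t_i=0$ for $p\le i<c$ and $t_i=H$ elsewhere proves (H2).

In the base digraph, each ring edge has outages of length $g$ whose starting times are at least $\nu g\ge T$ apart. It is therefore absent for a time of at most $g$ in any window.

In a legal list, each block concerns one edge, and consecutive blocks are separated by a time of at least $\nu g\ge T$. A window thus overlaps at most one block for a positive time. All ring edges except possibly one belong to its $\delta$-digraph, which therefore has a root. Lemma 5 applies. ∎

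The common clock can be removed when the inequality (2) is strict.

**Corollary 1.** *Let Assumptions 1–3 hold with $\tau>0$ and $(f+1)\delta>f(T+\tau)$. Suppose UAV $i$ starts from $\gamma_i=0$ at an unknown time $s_i\in[0,\Delta]$ and can measure only the elapsed time $t-s_i$. For sufficiently large $t_f$, there is a message-passing controller under which all UAVs arrive at $s_j+t_f$ for a common $j$.*

*Proof.* Since $\tau$ is known, an instant can be communicated exactly by sending its difference from the time of transmission. Instants can thus be copied, compared, and averaged without a common time origin.

Suppose the UAVs begin a protocol at times in $[t_0,t_0+\sigma]$. Let them use rounds of length $\lambda=\sigma+\beta+\tau$, transmit throughout each round, and label messages with the round number. Early messages are stored and late ones are discarded. Any edge present at some instant of
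$$[\,t_0+(\ell-1)\lambda+\sigma,\ \ t_0+(\ell-1)\lambda+\sigma+\beta\,] \tag{9}$$
delivers the message of round $\ell$ on time.

First take $\sigma=\Delta$ and $\beta=T$, so that every round's digraph has a root. For such sequences, the amortized midpoint algorithm brings values from $[0,\Delta]$ within $\eta<\Delta$ of one another in $(n-1)\lceil\log_2(\Delta/\eta)\rceil$ rounds [4, Theorem 9]. It uses only minima, maxima, and midpoints. Apply it to the instants $s_i$. Adding a sufficiently large known constant to the outputs gives new starting times within $\eta$ of one another.

Now take $\sigma=\eta$ and $\beta=g$, with $\eta$ chosen so that $f(h+\eta)+g\le T$. Any $f+1$ consecutive intervals (9) lie in one window, so Lemma 1 supplies a common subgraph. Protocol 2 with $w=f+1$, applied to the $s_i$, gives a common $s_j$. Each UAV then changes $\gamma_i$ from $t-s_i$ to $t-s_j$ as in (4). ∎

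*Remark 4.* The law (4) contains no feedback from the path-following errors. Such feedback can be added by repeating the protocol on corrections proposed by the UAVs. Since all UAVs apply the same correction, their virtual times remain equal. The network determines whose proposal is adopted, and under Assumption 3 with $f\ge1$ a particular UAV may never be heard.

## V. NUMERICAL EXAMPLES

The simulation in [3] uses $n=5$, $T=0.09$ s, $\delta=0.03$ s, and no delay. Its outage fraction is $2/3$, which exceeds $1/\lfloor5/2\rfloor$. By Theorem 2, no distributed controller solves the SA Problem over all networks with this QoS. This is consistent with the convergence theorem of [3], which bounds the coordination error without making it vanish by a deadline.

Keep $n$ and $T$, and let $\tau=2$ ms. For $f=4$, Theorem 1 requires exactly $\delta\ge73.6$ ms. At this value, $h=18.4$ ms and $w=5$. Protocol 1 has four stages, whose numbers of gathering and spreading rounds are $(4,1)$, $(3,2)$, $(2,3)$, and $(1,4)$. Agreement is reached after $0.368$ s. If at most one UAV per window is a non-root, the requirement falls to $\delta\ge46$ ms for a fleet of any size.

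A three-UAV example shows the purpose of the acceptance rule. Let the path $1\to2\to3$ always be present, let the initial values be $(1,1,0)$, and let $3\to1$ appear only in the second gathering round. Without the rule, gathering ends with $(0,1,0)$, and the root does not hold the maximum. With the rule, UAV 1 ignores the late message. Gathering ends with $(1,1,0)$, and the spreading round produces agreement.

## VI. CONCLUSION

For any positive delay, the SA Problem is solvable for sufficiently long missions exactly when $(f+1)\delta\ge f(T+\tau)$. Under the connectivity assumption of [3], this reads $n\delta\ge(n-1)(T+\tau)$, and scalar messages suffice.

Three questions remain open. We have not determined the exact threshold at zero delay or the optimal agreement time near the threshold. We also do not know whether Protocol 2, which exchanges collections of states and searches over subsets of the fleet, can be replaced by a protocol with short messages.
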